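# Closed-loop Derivatives and Policy Optimization for Arbitrarily Degenerate Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning a nonlinear Model Predictive Controller by gradient descent requires the derivative of a closed loop that contains one nonlinear program per time step. Existing guarantees rely on constraint qualifications and second-order conditions. We show that neither is needed when the data are real analytic. We add to the cost an arbitrarily small random term that is linear in the applied input, weight each constraint by its multiplier, and regularize the KKT system at the level of the solver residual. For almost every parameter, the resulting closed-loop derivative is correct up to an error proportional to a computable accuracy measure, which is the solver tolerance when the multipliers stay bounded. Minimizers may be nonisolated, and Lagrange multipliers need not exist. We deduce that policy optimization converges to stationary points of the expected cost whenever the closed loop depends continuously on the parameters. If the unperturbed cost is also locally Lipschitz, a vanishing perturbation yields its Clarke stationary points.

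## I. Introduction

Gradient-based tuning has become a common way to improve Model Predictive Control (MPC) [2]–[4]. One simulates the closed loop, differentiates its cost, and updates the parameters of the controller. Each step of the simulation solves a nonlinear program (NLP). The solution is classically differentiated through the Karush–Kuhn–Tucker (KKT) system, which is invertible under the linear independence constraint qualification (LICQ), second-order sufficiency, and strict complementarity [5].

In MPC these conditions can fail for structural reasons. Zuliani, Balta, and Lygeros [1] exhibit a controller for which every NLP along the closed loop is degenerate. They propose a surrogate derivative, obtained by regularizing the KKT matrix along its degenerate subspaces, and prove that it is the true derivative for nondegenerate problems. They observe numerically that it also gives the right closed-loop sensitivity in degenerate cases, and they leave convergence of policy optimization to future work.

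There are three obstacles to such a guarantee. At a degenerate solution, the KKT system may contain no information about the derivative. The closed loop does not visit generic states, and it can remain at states where no multipliers exist. Finally, solvers are inexact, and the distance to the solution set can be an arbitrarily high root of the residual.

We overcome all three for every MPC with analytic data. The only change to the controller is a *dither*, that is, a small cost term linear in the applied input. The dither does not remove the degeneracy. It makes the degeneracy invisible to the plant. We prove the following.

1. For almost every parameter and dither, one regularized linear solve per time step gives the closed-loop gradient, with an error linear in the accuracy of the simulation (Theorem 2). No active set or rank has to be identified.
2. For a single polynomial NLP, the error constant can be bounded, with any prescribed probability, independently of the coefficients of the problem (Theorem 1).
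3. Policy optimization with this gradient converges whenever the closed loop is continuous in the parameters (Theorem 3).
4. With dither, the surrogate derivative of [1] gives the exact closed-loop sensitivity almost everywhere (Corollary 1). Without dither, it can be wrong at every parameter (Example 2).

*Related work.* Recent analyses of policy optimization with nonlinear MPC assume second-order sufficiency together with regularity of the constraints [4], [6]. Nonsmooth implicit differentiation [7] and the standard error bound at inexact solutions [8] require an invertible linearization. Pseudoinverse formulas cover unconstrained problems whose solutions form a manifold with nondegenerate normal curvature [9], [10]. Bolte, Pauwels, and Traoré [11] dispense with uniqueness and second-order conditions, but they use a qualification condition and differentiate the optimal value, not the solution. Schechtman [12] shows that gradients of a convergent definable family converge almost everywhere. That result applies to exact derivatives of smoothed problems, whereas we evaluate a formula at an arbitrary point returned by a solver.

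Perturbing all variables and all constraints makes an NLP generically regular [13], [14]. This does not apply here, because we perturb neither the constraints nor the internal variables (see Example 1).

Several ingredients are borrowed. A random linear term in the first input is used for exploration by Gros and Zanon [15], and random linear terms are used for smoothing in [16]. Our residual is that of Andreani, Martínez, and Svaiter [17]. Tying the regularization to the residual is familiar from Levenberg–Marquardt methods [18]. The bound on logarithmic derivatives behind our proofs comes from Parusiński's work on Lipschitz stratifications [19]. The first two steps in Appendix B adapt the Sard theorem for asymptotic critical values [20] and the Bochnak–Łojasiewicz inequality [21]. The outer iteration combines mollification [22] with the convergence theory of [23].

*Notation.* We write $\partial$ for Jacobians, $\nabla$ for gradients, $\partial^{\mathrm c}$ for the Clarke subdifferential, and $\operatorname{col}$ for vertical stacking. Norms are Euclidean or spectral, and measure means Lebesgue measure.

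## II. Problem statement

Consider the plant
$$
s_{t+1}=\Phi_\theta(s_t,u_t),\qquad t=0,\dots,T-1, \tag{1}
$$
with given $s_0$ and closed-loop cost $\ell_\theta(s_0,\dots,s_T,u_0,\dots,u_{T-1})$. At state $s$, the controller solves
$$
\begin{aligned}
\operatorname*{minimize}_x\quad & f_\theta(x,s)+\zeta^\top Ex\\
\text{subject to}\quad & g_\theta(x,s)\le0,\quad h_\theta(x,s)=0,
\end{aligned}\tag{2}
$$
and applies $u=Ex\in\mathbb R^{n_u}$. We call this problem $P(s,\theta,\zeta)$. The vector $\zeta$ is the dither, and $\zeta=0$ gives the original controller.

**Assumption 1.** The maps $\Phi,\ell,f,g,h$ are real analytic in all their arguments, including $\theta$.

This assumption holds throughout. We fix a bounded open box $\Theta\subset\mathbb R^{n_\theta}$ of parameters and a compact box $\mathcal X$ containing the points returned by the solver. Each time step has its own dither, so the full parameter is
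$$
p=(\theta,\zeta_0,\dots,\zeta_{T-1})\in\Omega:=\Theta\times(-1,1)^{Tn_u}.
$$

Let $c=\operatorname{col}(g,h)$, with multipliers $\mu=(\lambda,\nu)\in\mathbb R^{n_\mu}$. Let $\mathcal Y$ be the set of $\phi=(x,\mu)$ with $x\in\mathcal X$ and $\lambda\ge0$. No bound is imposed on $\mu$. Define the Lagrangian, the KKT map, and the residual by
$$
\begin{aligned}
\mathcal L&=f+\zeta^\top Ex+\mu^\top c,\\
F&=\operatorname{col}\big(\nabla_x\mathcal L,\ \operatorname{diag}(\mu)c\big),\\
r&=\|F\|+\|\max(g,0)\|+\|h\|.
\end{aligned}\tag{3}
$$

**Definition 1.** A point $x$ is *stationary* if there are $\phi^k=(x^k,\mu^k)\in\mathcal Y$ with $x^k\to x$ and $r(\phi^k)\to0$. An *exact trajectory* at $p$ is a solution of (1) in which $u_t=Ex_t$ and $x_t$ is stationary for $P(s_t,\theta,\zeta_t)$.

Every KKT point in $\mathcal X$ is stationary. So is every local minimizer in the interior of $\mathcal X$, with no constraint qualification. For convex problems, stationary points are global minimizers [17].

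Our aim is to compute the $\theta$-derivative of an exact trajectory from inexact solutions of (2), and to use it to minimize $\ell$. The next example shows why we allow points without multipliers.

**Example 1.** Let $s_{t+1}=2s_t+u_t$ in $\mathbb R^2$, with $s_0=0$ and $\|\theta\|>3$. The controller minimizes $\frac12\|2s+u-\theta\|^2+\zeta^\top u$ subject to $\|u\|^2\le1$ and $\|2s+u\|^2\le1$. The first step gives
$$
s_1=(\theta-\zeta_0)/\|\theta-\zeta_0\|.
$$
From then on the feasible set is the single point $u=-s_1$, so $s_t=s_1$. Both constraint gradients are parallel to $s_1$, while the cost gradient is $\zeta_t-\zeta_0$ plus a multiple of $s_1$. For almost every $p$, multipliers therefore fail to exist at every $t\ge1$. The closed loop is nevertheless analytic in $p$.

## III. Preliminaries on subanalytic functions

"Subanalytic" always means globally subanalytic. We use the following published facts. For (S1)–(S3), see [24], [25].

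**(S1)** Semialgebraic sets are subanalytic, as are restrictions to bounded boxes of functions analytic on the whole space. So is anything defined from subanalytic objects by a first-order formula. A subanalytic set-valued map has a subanalytic selection on its domain. A subanalytic set has finitely many connected components, all subanalytic, and its boundary is null. We call a subset of an open set *thin* if it is subanalytic, null, and relatively closed. Every null subanalytic subset lies in a thin one.

**(S2)** A subanalytic set-valued map on an open set, whose values are finite sets, *splits into branches* outside a thin set. This means that on each component of the complement it consists of finitely many (possibly zero) analytic subanalytic maps with disjoint graphs.

**(S3)** A subanalytic function $\psi(z)$ of one variable has a convergent Puiseux expansion at $0^+$. Thus, for small $z>0$, it vanishes identically or is asymptotic to a nonzero multiple of a power of $z$, and $|\psi'(z)|\le C|\psi(z)|/z$. In a subanalytic family of such functions, each member is piecewise $C^1$ and monotone, with a uniformly bounded number of pieces. A continuous subanalytic function on a compact box is Hölder continuous.

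**(S4)** (Preparation theorem [19], [26].) Let $\psi(y,z)$ be subanalytic on $\mathbb R^n\times\mathbb R$. There is a finite partition into cells, each a graph or a band in the $z$-direction, such that on each band
$$
\psi=a(y)\,\xi^{\alpha}\,w\big(b_0(y),\,b_1(y)\xi^{1/m},\,b_2(y)\xi^{-1/m}\big),\qquad \xi=|z-\vartheta(y)|>0 .
$$
Here $\alpha\in\mathbb Q$ and $m\in\mathbb N$. The argument of $w$ stays in a compact set near which $w$ is analytic and nonzero.

**(S5)** If $e(p,\varepsilon)\in[0,1]$ is subanalytic, then $\int_\Omega e(p,\varepsilon)\,dp$ is a polynomial in subanalytic functions of $\varepsilon$ and their logarithms [27]. By (S3), if this integral tends to $0$ with $\varepsilon$, it is $O(\varepsilon^\gamma)$ for some $\gamma>0$.

The consequence we need is that a subanalytic function rarely has a derivative much larger than its value.

**Lemma 1.** *Let $\psi(a,p)$ be subanalytic and let $O$ be a bounded box. There is $N$ such that, for all $a$ and all $K>0$, the function $\psi(a,\cdot)$ is differentiable and satisfies $\|\partial_p\psi\|\le K|\psi|$ on $O$, except on a set of measure at most $N/K$.*

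*Proof.* Differentiability holds almost everywhere by (S2). Apply (S4) with $z=p_i$. The operator $(z-\vartheta)\partial_z$ multiplies each argument of $w$ by a constant, so $|z-\vartheta|\,|\partial_z\psi|\le C|\psi|$ on every band. On a line in direction $p_i$, the inequality $|\partial_z\psi|>K'|\psi|$ therefore confines $z$, up to finitely many points, to a bounded number of intervals of length $2C/K'$. Take $K'=K/\sqrt{\dim p}$, apply Fubini's theorem, and sum over $i$. ∎

We also use the following form of [23, Theorem 3.2]. Its Sard and descent hypotheses are verified for subanalytic functions in [23, Section 5], and are classical for smooth functions.

**Lemma 2.** *Let $\mathcal J$ be defined on an open box, and be either $C^\infty$ or locally Lipschitz and subanalytic. Let $\theta_{k+1}=\theta_k-\alpha_k(y_k+e_k)$ stay in a compact subset, where $\alpha_k>0$, $\sum\alpha_k=\infty$, and $\sum\alpha_k^2<\infty$. Suppose that $\sum\alpha_ke_k$ converges and that the distance from $(\theta_k,y_k)$ to the graph of $\partial^{\mathrm c}\mathcal J$ tends to $0$. Then $\mathcal J(\theta_k)$ converges, and every limit point $\theta^*$ satisfies $0\in\partial^{\mathrm c}\mathcal J(\theta^*)$.*

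## IV. Regularization of the KKT system

At any $\phi\in\mathcal Y$ and for any $\rho>0$, define
$$
A=\begin{bmatrix}\nabla^2_{xx}\mathcal L&(\operatorname{diag}(\mu)\partial_xc)^\top\\ \operatorname{diag}(\mu)\partial_xc&0\end{bmatrix},\qquad
R_\rho=(A^2+\rho^2I)^{-1}A,\qquad \bar E=[E\ \ 0]. \tag{4}
$$
Our surrogate for $\partial_\theta u$ is $-\bar ER_\rho\,\partial_\theta F$. It involves all constraints, whether active or not. It is unchanged when a constraint is rescaled and its multiplier is rescaled accordingly, which answers the objection to least squares raised in [1]. Since $R_\rho=\operatorname{Re}(A+\mathrm i\rho I)^{-1}$, applying $R_\rho$ takes one linear solve with the sparsity of the KKT matrix.

The surrogate is accurate as soon as the forward and the adjoint sensitivity equations both have bounded approximate solutions.

**Lemma 3.** *Suppose that $\|W\|,\|Y\|\le K$, that $\|AW+B\|\le\delta$, and that $\|AY+\bar E^\top\|\le\delta$. Then*
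$$
\|\bar ER_\rho B+\bar EW\|\le2K\delta+\frac{\delta^2}{2\rho}+\frac{K^2\rho}{2}.
$$

*Proof.* Put $\Delta=AW+B$ and $\Delta'=AY+\bar E^\top$. Since $A$ is symmetric,
$$
\bar E(R_\rho B+W)=(\Delta'^\top-Y^\top A)\big(R_\rho\Delta+(I-R_\rho A)W\big).
$$
Diagonalizing $A$ gives $\|R_\rho\|\le1/(2\rho)$, $\|AR_\rho\|\le1$, $\|I-R_\rho A\|\le1$, and $\|A(I-R_\rho A)\|\le\rho/2$. Expanding the product proves the claim. ∎

The purpose of the dither is the identity $\partial_\zeta F=\bar E^\top$. It makes the adjoint equation a forward equation, in the direction of $\zeta$. We will show that forward equations have bounded approximate solutions at almost every parameter.

A *dithered family* is a problem of the form (2) with parameter $p=(q,\zeta)$ in a bounded open subanalytic set $O$, where $f$ and $c$ do not depend on $\zeta$ and are subanalytic and $C^2$ near $\mathcal X\times O$. We split matrices as $W=\operatorname{col}(W_x,W_\mu)$.

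**Proposition 1.** *Consider a dithered family and a subanalytic $C^2$ function $v$ on $O$. Put $u=\nabla_\zeta v$ and $\delta=\|F\|+|\mathcal L-v|$. There is $N$ such that, for every $K\ge1$ and all $p$ outside a set of measure at most $N/K$, every $\phi\in\mathcal Y$ admits a matrix $W$ with $\|W\|\le K$ and*
$$
\|AW+\partial_pF\|\le K\delta,\qquad\|Ex-u\|\le K\delta,\qquad\|\bar EW-\partial_pu\|\le K^2\delta, \tag{5}
$$
$$
\partial_xc_i\,W_x+\partial_pc_i=0\quad\text{whenever }c_i=0. \tag{6}
$$
*In particular, some finite $K$ works at each $p$ outside a thin set. If the data, $v$, and $O$ depend subanalytically on further parameters, with $O$ inside a fixed box, then $N$ can be chosen independently of them.*

*Proof.* See Appendix A. ∎

An accurate value thus forces an accurate input and an accurate derivative. The next result shows that a small residual is enough.

**Proposition 2.** *For a dithered family, the set $\{Ex: x\text{ stationary}\}$ splits into branches $u^j(p)$ outside a thin set. At each $p$ outside this set there is $K$ with the following property. Every $\phi\in\mathcal Y$ with $r\le1/K$ admits an index $j$ and a matrix $W$ that satisfy $\|W\|\le K$, (6), and*
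$$
\|AW+\partial_pF\|+\|Ex-u^j\|+\|\bar EW-\partial_pu^j\|\le Kr. \tag{7}
$$

*Proof.* See Appendix B. ∎

No linear bound of this kind holds for the whole vector $x$. For the cost $\frac12(u-\theta)^2+\zeta u+(1+u^2)w^{2m}$, a point with residual $r$ can be at distance of order $r^{1/(2m-1)}$ from the solution.

For polynomial problems, Proposition 1 gives a bound that contains no condition number. In the next statement the state is fixed, $v(\theta,\zeta)$ is the minimum of (2) over the feasible points in $\mathcal X$, and parameters with no such point are disregarded.

**Theorem 1.** *Let $f,g,h$ be polynomials of degree at most $d$. There is $N$, depending only on $d$, the dimensions, and the boxes $\Theta$ and $\mathcal X$, such that the following holds for every $\eta\in(0,1)$. Outside a set of $(\theta,\zeta)\in\Theta\times(-1,1)^{n_u}$ of measure at most $\eta$, the optimal input $u$ is unique and differentiable, and*
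$$
\|Ex-u\|\le\frac{N\varepsilon}{\eta},\qquad\|\bar ER_\varepsilon\,\partial_\theta F+\partial_\theta u\|\le\frac{N\varepsilon}{\eta^2}
$$
*for all $\varepsilon>0$ and all $\phi\in\mathcal Y$ with $r\le\varepsilon$ and $|f+\zeta^\top Ex-v|\le\varepsilon$.*

*Proof.* Regard the coefficients of $f,g,h,E$ as parameters of a semialgebraic family. Let $O$ be the set of points near which $v$ is finite and $C^2$. It contains almost every point where $v$ is finite. A minimizer $x$ satisfies $v(\theta,\zeta')\le v(\theta,\zeta)+(\zeta'-\zeta)^\top Ex$ for all $\zeta'$, so $Ex=\nabla_\zeta v$ on $O$.

The hypotheses on $\phi$ give $\delta\le(2+\sqrt{n_\mu})\varepsilon$. Apply Proposition 1 with $K$ proportional to $1/\eta$. Then apply Lemma 3 with $\rho=\varepsilon$, using the $\theta$-columns and the $\zeta$-columns of $W$ as its two matrices. ∎

For a convex problem and a feasible $x$, convexity of $\mathcal L$ in $x$ bounds the value gap by $(\sqrt{n_\mu}+\operatorname{diam}\mathcal X)\,r$. In that case only the residual has to be checked.

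## V. Differentiating the closed loop

A *rollout* at $p$ consists of points $\phi_t=(x_t,\mu_t)\in\mathcal Y$ and weights $\rho_t>0$. It generates $\hat s_0=s_0$, $\hat u_t=Ex_t$, and $\hat s_{t+1}=\Phi_\theta(\hat s_t,\hat u_t)$. Let $r_t$ be the residual of $\phi_t$ in $P(\hat s_t,\theta,\zeta_t)$, and fix a constant $M\ge1$.

**Definition 2.** A rollout is *$\varepsilon$-accurate* if, with $\rho_{-1}=0$,
$$
\rho_t\le\varepsilon,\qquad r_t+(1+\|\mu_t\|)\rho_{t-1}\le M\rho_t\qquad\text{for all }t. \tag{8}
$$

If $\|\mu_t\|\le M-2$, it suffices to solve each NLP to tolerance $\varepsilon$ and take $\rho_t=\varepsilon$. In general, (8) can be checked from the solver output, and it requires earlier steps to be more accurate when later multipliers are large. Every exact trajectory can be approximated by $\varepsilon$-accurate rollouts, for any $\varepsilon>0$. To see this, choose $\rho_t$ and $\phi_t$ backward in time, taking $\phi_t$ far enough along the sequence in Definition 1.

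Starting from $S_0=0$, we propagate
$$
\begin{aligned}
U_t&=-\bar ER_{\rho_t}\,(\partial_sF\,S_t+\partial_\theta F),\\
S_{t+1}&=\partial_s\Phi\,S_t+\partial_u\Phi\,U_t+\partial_\theta\Phi,\\
G^\top&=\partial_\theta\ell+\textstyle\sum_t\partial_{s_t}\ell\,S_t+\sum_t\partial_{u_t}\ell\,U_t,
\end{aligned}\tag{9}
$$
with all quantities evaluated along the rollout. In reverse mode, computing $G$ takes $T$ linear solves with one right-hand side each, regardless of $n_\theta$.

**Theorem 2.** *The exact trajectories split into branches outside a thin set $\Sigma\subset\Omega$. For every $p\in\Omega\setminus\Sigma$ there is $K$ with the following property. For each $\varepsilon$-accurate rollout at $p$ with $\varepsilon\le1/K$, one of the branches satisfies, for all $t$,*
$$
\|\hat s_t-s_t\|+\|S_t-\partial_\theta s_t\|\le K\varepsilon,\qquad
\|\hat u_t-u_t\|+\|U_t-\partial_\theta u_t\|\le K\varepsilon.
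$$
*Moreover, $\|G-\nabla_\theta J(p)\|\le K\varepsilon$, where $J$ is the closed-loop cost of that branch.*

*Proof.* See Appendix C. ∎

This is the order of accuracy that the classical theory gives for nondegenerate problems. The theorem does not assert that the controller is differentiable in the state. In Example 1 it is not even defined on a neighborhood of $s_t$. Only the combination $\partial_sF\,S_t+\partial_\theta F$ that the closed loop produces is controlled.

At exact KKT points, the choice of regularization does not matter.

**Corollary 1.** *Let $p\in\Omega\setminus\Sigma$, and consider an exact trajectory generated by KKT points. At each step, choose a set $\mathcal W$ of active constraints that includes all those with nonzero multiplier. Let $F_{\mathcal W}=\operatorname{col}(\nabla_x\mathcal L,c_{\mathcal W})$, let $A_{\mathcal W}$ be its Jacobian in $(x,\mu_{\mathcal W})$, and let $R$ be any matrix with $A_{\mathcal W}RA_{\mathcal W}=A_{\mathcal W}$. Then (9), with $R$ and $F_{\mathcal W}$ in place of $R_{\rho_t}$ and $F$, gives $S_t=\partial_\theta s_t$ and $U_t=\partial_\theta u_t$.*

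*Proof.* See Appendix C. ∎

The pseudoinverse is such a matrix $R$. By [1, Lemmas 3 and 4], so is the inverse of the regularized KKT matrix of [1], under the assumptions made there and for all positive weights. The over-actuated controller of [1] is an instance of (2), with $Ex$ the sum of the two actuator commands.

## VI. Policy optimization

To pose the tuning problem, we must specify which exact trajectory the controller realizes.

**Assumption 2.** The controller selects an exact trajectory at each $p\in\Omega$, and this trajectory depends continuously on $p$.

Let $J(p)$ be its cost. A rollout *follows the controller* if no other exact trajectory at $p$ is closer to it. This only rules out convergence of the solver to a different solution. It is automatic for convex problems with a unique optimal input.

Let $\omega_k=(\omega_k',\omega_k'')\in\mathbb R^{n_\theta}\times\mathbb R^{Tn_u}$ be independent samples from a $C^\infty$ density supported in the unit ball. Starting at some index $k\ge3$, we iterate
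$$
p_k=(\theta_k+\sigma_k\omega_k',\ \tau_k\omega_k''),\qquad
\theta_{k+1}=\theta_k-\alpha_k\Pi_k(G_k). \tag{10}
$$
Here $\Pi_k$ is the projection onto the ball of radius $b_k$. The vector $G_k$ is given by (9), for any $\varepsilon_k$-accurate rollout at $p_k$ that follows the controller and is chosen measurably from the samples drawn so far. The deterministic positive sequences satisfy
$$
\textstyle\sum\alpha_k=\infty,\qquad\sum\alpha_k^2b_k^2<\infty,\qquad1\le b_k\le\log(1/\varepsilon_k),\qquad b_k\to\infty. \tag{11}
$$
One possible choice is $\alpha_k=1/k$, $b_k=\log k$, and $\varepsilon_k\le1/k$.

For $\sigma\in(0,1)$, the expected cost $J_\sigma(\theta)=\mathbb E\,J(\theta+\sigma\omega',\sigma\omega'')$ is defined at the points of $\Theta$ farther than $\sigma$ from its boundary. The cost of the original controller is $J_0(\theta)=J(\theta,0)$, defined on $\Theta$.

**Theorem 3.** *Let Assumption 2 and (11) hold. Each convergence statement below holds almost surely on the event that (10) is defined for all $k$ and its iterates stay in a compact subset of the domain of the cost concerned.*

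*(a) Let $\sigma_k=\tau_k=\sigma$. Then $J_\sigma$ is $C^\infty$, the sequence $J_\sigma(\theta_k)$ converges, and $\nabla J_\sigma(\theta_k)\to0$.*

*(b) Suppose that $J_0$ is locally Lipschitz, and let*
$$
\sigma_k=1/k,\qquad\tau_k=e^{-(\log k)^2},\qquad\varepsilon_k=e^{-(\log k)^3}.
$$
*Then $J_0(\theta_k)$ converges, and every limit point $\theta^*$ satisfies $0\in\partial^{\mathrm c}J_0(\theta^*)$.*

*Proof.* See Appendix D. ∎

The schedules do not depend on the problem. In (b), the conclusion concerns the undithered controller, and the accuracy $\varepsilon_k$ amounts to $O((\log k)^3)$ digits. Both parts apply to Example 1.

## VII. Examples

Three examples show that the dither, the regularization, and the continuity assumption are each needed. In all of them $T=1$.

**Example 2 (No dither).** Minimize $(x-a\theta-b)^4$ with $u=x$, so that $\partial_\theta u=a$. The assumptions of [1] hold. At the solution, all derivatives of the cost up to order three vanish, so the surrogate of [1] is $0$ for every $\theta$. With $a=1$, $b=0$, and $\ell=(u-1)^2$, policy optimization based on it never moves, although $J_0(\theta)=(\theta-1)^2$.

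No other formula in the solution and these derivatives can succeed. It would reduce to a measurable function $D(\theta,x)$. By Fubini's theorem, correctness for $a=0$, all $b$, and almost all $\theta$ forces $D=0$ almost everywhere. Correctness for $a=1$ forces $D=1$ almost everywhere. With dither the solution is $a\theta+b-(\zeta/4)^{1/3}$, and Theorem 2 recovers $a$.

**Example 3 (No regularization).** With $x=(u,y,w)$, minimize
$$
\tfrac12(u-\theta)^2+\zeta u+\tfrac12y^2(1+u^2+w^2).
$$
The minimizers form the line $u=\theta-\zeta$, $y=0$, so $\partial_\theta u=1$. Take $u=\theta-\zeta\ne0$, $3w^2=1+u^2$, and a small $y\ne0$. The residual is $O(|y|)$, and
$$
A=\begin{bmatrix}1+y^2&2uy&0\\2uy&4w^2&2wy\\0&2wy&y^2\end{bmatrix},\qquad\det A=-4u^2y^4,\qquad(A^{-1})_{11}=0.
$$
Ordinary implicit differentiation thus returns $0$ instead of $1$ at arbitrarily accurate solutions, for almost every parameter. The pseudoinverse does the same, because $A$ is invertible.

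**Example 4 (No continuity).** Minimize $(\theta+\zeta)u$ over $|u|\le1$, with $\ell=u$. Theorem 2 applies and correctly gives the derivative $0$ almost everywhere. Yet $J_\sigma$ is not constant near $\theta=0$, because $u$ jumps. Derivatives along trajectories do not detect the jump, so Theorem 3(a) fails without Assumption 2.

## VIII. Conclusion

For MPC with analytic data, degeneracy of the NLP prevents neither accurate closed-loop gradients nor convergent policy optimization. A dither on the applied input and a regularization of the size of the residual replace all constraint qualifications, second-order conditions, and complementarity assumptions. Two limitations remain. The constants are not explicit, and the one in Theorem 2 may grow with $T$ and near $\Sigma$. In addition, controllers that jump between local minimizers are covered by Theorem 2 but not by Theorem 3.

## Appendix

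### A. Proof of Proposition 1

For a function $\psi(p,x,\mu)$ and a matrix $W$, put
$$
D_W\psi=\partial_p\psi+\partial_x\psi\,W_x+\partial_\mu\psi\,\operatorname{diag}(\mu)W_\mu .
$$
This is the total derivative of $\psi$ when $x$ moves at rate $W_x$ and the multipliers move at *relative* rate $W_\mu$. Relative rates are what allow unbounded multipliers.

**Lemma 4.** *Let $O$ be bounded, open, and subanalytic, and let $\psi_1,\dots,\psi_l$ be subanalytic and $C^1$ near $O\times\mathcal Y$. There is $N$ such that, for every $K>0$ and all $p\in O$ outside a set of measure at most $N/K$, every $\phi\in\mathcal Y$ admits $W$ with*
$$
\|W\|\le K,\qquad\|D_W\psi_i\|\le K|\psi_i|\quad\text{for all }i. \tag{12}
$$
*Some finite $K$ works at each $p$ outside a thin set. The constant $N$ is uniform over subanalytic families in which $O$ stays in a fixed box.*

*Proof.* Let $O_K$ be the set of $p$ at which some $\phi$ admits no such $W$. By (S1), we can choose a witness $\phi(K,p)=(x,\mu)(K,p)$ that is subanalytic jointly in $K$, $p$, and any family parameters. Fix $\kappa\in(0,1]$ with $\kappa^2(\|x\|^2+n_\mu)\le1$ on $\mathcal X$.

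Apply Lemma 1 with threshold $\kappa K$ to the components of $\phi(K,p)$ and to the functions $\psi_i(p,\phi(K,p))$, all extended by zero outside $O_K$. The exceptional sets have total measure at most $N/K$.

Suppose that an interior point of $O_K$ lies in none of them. At this point, set $W_x=\partial_px$ and let the $i$-th row of $W_\mu$ be $\partial_p\mu_i/\mu_i$. If $\mu_i=0$, then $\partial_p\mu_i=0$, and we take that row to be zero. Then $\|W\|\le K$. By the chain rule, $D_W\psi_i$ is the derivative of $\psi_i(p,\phi(K,p))$. Hence (12) holds, contrary to the choice of the witness.

Since the boundary of $O_K$ is null, $O_K$ has measure at most $N/K$. The set $\bigcap_KO_K$ is subanalytic and null, so it lies in a thin set. ∎

To prove Proposition 1, apply Lemma 4 with $K/2$ to $\mathcal L-v$ and to the components of $F$, $Ex-u$, and $c$. The components of $c$ give (6). From (3) and (4),
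$$
D_WF=\partial_pF+AW+\operatorname{col}\big(0,\ \operatorname{diag}(\mu_ic_i)W_\mu\big).
$$
The left side and the last term each have norm at most $K\|F\|/2$. This proves the first bound in (5).

Next,
$$
D_W(\mathcal L-v)=\partial_p\mathcal L-\partial_pv+F^\top W.
$$
The $\zeta$-part of $\partial_p\mathcal L-\partial_pv$ is $(Ex-u)^\top$, so $\|Ex-u\|\le K\delta/2$. Finally, $D_W(Ex-u)=\bar EW-\partial_pu$ has norm at most $K\|Ex-u\|/2\le K^2\delta$. ∎

### B. Proof of Proposition 2

Let $\mathcal V(p)$ be the set of values of the cost in (2) at stationary points. The map $\mathcal V$ is subanalytic. Since $\mathcal X$ is compact and $|\mu^\top c|\le\sqrt{n_\mu}\,r$, the set $\mathcal V(p)$ consists of the limits of $\mathcal L(\phi^k)$ along sequences with $r(\phi^k)\to0$.

*Step 1: $\mathcal V(p)$ is finite for every $p$.* Otherwise it contains a bounded open interval. Keep $p$ fixed and apply Lemma 4 to $\psi(z,\phi)=\mathcal L(\phi)-z$, with $z$ in that interval as the parameter. For some $z\in\mathcal V(p)$ and some $K$, every $\phi\in\mathcal Y$ admits $W$ with $\|W\|\le K$ and $|F^\top W-1|\le K|\mathcal L-z|$. Thus
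$$
1\le K(\|F\|+|\mathcal L-z|)\quad\text{on }\mathcal Y,
$$
which contradicts $z\in\mathcal V(p)$.

*Step 2: for every $p$ there is $K$ such that $r\le1/K$ implies $\operatorname{dist}(\mathcal L,\mathcal V(p))\le Kr$.* Here the distance to the empty set is infinite. If the claim fails, (S1) gives a subanalytic curve $\phi(z)\in\mathcal Y$, $0<z<1$, along which
$$
r\le z,\qquad\operatorname{dist}(\mathcal L,\mathcal V(p))>r/z. \tag{13}
$$
On this curve $r>0$, because $r=0$ implies $\mathcal L\in\mathcal V(p)$. By (S3), $r$ is asymptotic to a multiple of $z^a$ with $a\ge1$, and $\mathcal L$ tends to some $v\in\mathcal V(p)$ as $z\to0$.

Also by (S3), $\|x'(z)\|\le C/z$ and $|\mu_i'(z)|\le C|\mu_i(z)|/z$ for small $z$. Hence
$$
\Big|\frac{d\mathcal L}{dz}\Big|=\Big|\nabla_x\mathcal L^\top x'+\sum_ic_i\mu_i'\Big|\le C'\,\frac rz .
$$
Integrating from $0$ gives $|\mathcal L-v|\le C''r$, which contradicts (13) for small $z$.

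*Step 3: from values to inputs.* By Step 1 and (S2), $\mathcal V$ splits into branches $v^j$ outside a thin set. On each component of the complement, put $u^j=\nabla_\zeta v^j$, apply Proposition 1 to each $v^j$, and remove the resulting thin sets.

At a remaining $p$, let $r(\phi)$ be small and choose $v^j(p)$ nearest to $\mathcal L(\phi)$. Step 2 gives $\delta\le(K+1)r$. Then (5) yields (7) after enlarging $K$, and (6) holds as well.

Apply (7) along a sequence that defines a stationary point $x$ with value $v^j(p)$. The limit gives $Ex=u^j(p)$. Since every $v^j(p)$ is attained, the stationary inputs are exactly the $u^j(p)$. A final application of (S2) makes their graphs disjoint, after repetitions are discarded. ∎

### C. Proofs of Theorem 2 and Corollary 1

The exact partial trajectories $(s_0,u_0,\dots,u_{t-1},s_t)$ depend only on $q_t=(\theta,\zeta_0,\dots,\zeta_{t-1})$. We prove two claims by induction on $t$:

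- The partial trajectories split into branches outside a thin set $\Sigma_t$.
- If $q_t\notin\Sigma_t$ and $\varepsilon$ is small, every $\varepsilon$-accurate rollout agrees with one branch to within $O(\rho_{t-1})$, both in values and in $\theta$-derivatives.

Implied constants may depend on $p$ and $M$, but not on the rollout. For $t=0$ there is one branch and no error. Assume both claims for some $t<T$.

*Step 1: extending the branches.* Fix a component of the complement of $\Sigma_t$ and a branch on it, with last state $s_t(q_t)$. This state is bounded, analytic, and subanalytic, and it does not depend on $\zeta_t$. Therefore $P(s_t(q_t),\theta,\zeta_t)$ is a dithered family with parameter $(q_t,\zeta_t)$.

Apply Proposition 2 to each of these finitely many families. Let $\Sigma_{t+1}$ be a thin set containing their exceptional sets and $\Sigma_t\times(-1,1)^{n_u}$. Appending each stationary input $u^j$ and the next state to the corresponding branch proves the first claim for $t+1$.

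*Step 2: comparing the two states.* Let $q_{t+1}\notin\Sigma_{t+1}$. Take a rollout and the branch that it follows up to time $t$. Let $r$, $A$, and
$$
B=\partial_sF\,\partial_\theta s_t+\partial_\theta F
$$
be evaluated at $\phi_t$ and the exact state $s_t$. Let $\hat A$ and $\hat B=\partial_sF\,S_t+\partial_\theta F$ be evaluated at $\phi_t$ and the computed state $\hat s_t$.

All states lie in a fixed compact set, the data are smooth, and $F$ and $A$ are affine in $\mu$. The induction hypothesis and (8) give
$$
|r-r_t|+\|\hat A-A\|+\|\hat B-B\|=O\big((1+\|\mu_t\|)\rho_{t-1}\big)=O(\rho_t). \tag{14}
$$
In particular, $r=O(\rho_t)$.

*Step 3: the new input and its derivative.* For small $\varepsilon$, Proposition 2 applies to $\phi_t$. It gives a branch $u_t$ and a bounded matrix, whose $\theta$-columns we denote by $W$ and whose $\zeta_t$-columns we denote by $Y$. Since $\partial_{\zeta_t}F=\bar E^\top$, (7) and (14) show that
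$$
\|\hat AW+\hat B\|,\quad\|\hat AY+\bar E^\top\|,\quad\|\hat u_t-u_t\|,\quad\|\bar EW-\partial_\theta u_t\|
$$
are all $O(\rho_t)$. Lemma 3, applied to $\hat A$ and $\hat B$ with $\rho=\rho_t$, gives $\|U_t-\partial_\theta u_t\|=O(\rho_t)$.

By (8), $\rho_{t-1}\le M\rho_t$, so all earlier errors are also $O(\rho_t)$. Smoothness of $\Phi$ gives the same bound for the errors in $\hat s_{t+1}$ and $S_{t+1}$. This completes the induction. Taking $\Sigma=\Sigma_T$ and using smoothness of $\ell$ proves Theorem 2. ∎

For Corollary 1, suppose inductively that $S_t=\partial_\theta s_t$. Apply Proposition 2 as above, now with $r=0$. In each of $W$ and $Y$, multiply the multiplier block by $\operatorname{diag}(\mu)$ and delete its rows outside $\mathcal W$, which are then zero. Call the results $\tilde W$ and $\tilde Y$, and resize the zero block of $\bar E$ accordingly. The first block row of the linear system in (7), together with (6), gives
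$$
A_{\mathcal W}\tilde W=-(\partial_sF_{\mathcal W}\,S_t+\partial_\theta F_{\mathcal W}),\qquad A_{\mathcal W}\tilde Y=-\bar E^\top .
$$
By (7), also $\bar E\tilde W=\partial_\theta u_t$. Since $A_{\mathcal W}$ is symmetric,
$$
U_t=\bar ERA_{\mathcal W}\tilde W=-\tilde Y^\top A_{\mathcal W}RA_{\mathcal W}\tilde W=-\tilde Y^\top A_{\mathcal W}\tilde W=\bar E\tilde W=\partial_\theta u_t .
$$
The chain rule then gives $S_{t+1}=\partial_\theta s_{t+1}$. ∎

### D. Proof of Theorem 3

*Step 1: the mean gradient error.* By continuity, the selected trajectory coincides with one branch on each component of $\Omega\setminus\Sigma$. Its graph is the closure over $\Omega$ of these pieces. Hence the selection and $J$ are subanalytic, and $J$ is bounded.

For $p\notin\Sigma$, let $e(p,\varepsilon)$ be the supremum of $\min(1,\|G-\nabla_\theta J(p)\|)$ over all $\varepsilon$-accurate rollouts that follow the controller. Set $e=0$ on $\Sigma$. This function is subanalytic.

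At $p\notin\Sigma$ there are finitely many exact trajectories. For small $\varepsilon$, the branch given by Theorem 2 must therefore be the selected one, so $e(p,\varepsilon)\to0$. Dominated convergence and (S5) give
$$
\int_\Omega e(p,\varepsilon)\,dp\le C\varepsilon^\gamma \tag{15}
$$
for some $\gamma>0$.

We now fix a compact box $\Theta'$ in the relevant domain and stop the iteration when it leaves $\Theta'$ or becomes undefined. Countably many such boxes cover the event in the theorem. We write $\mathbb E_k$ for expectation conditional on the samples before $\omega_k$.

*Step 2: proof of (a).* The function $J_\sigma$ is a restriction of a convolution with a smooth kernel, so it is $C^\infty$. By (S3), along each line parallel to a coordinate axis, $J$ has a bounded number of monotone $C^1$ pieces. Being continuous and bounded, it is absolutely continuous on these lines, with uniformly bounded variation. Thus $\nabla_\theta J$ is integrable on $\Omega$ and is the weak gradient. Consequently,
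$$
\nabla J_\sigma(\theta_k)=\mathbb E_k\nabla_\theta J(p_k).
$$

Put $y_k=\mathbb E_k\Pi_k(G_k)$ and $e_k=\Pi_k(G_k)-y_k$. The projection is nonexpansive and its range has diameter $2b_k\ge1$, so
$$
\|\Pi_k(G_k)-\Pi_k(\nabla_\theta J(p_k))\|\le2b_k\,e(p_k,\varepsilon_k).
$$
The conditional density of $p_k$ is uniformly bounded. By (15) and (11),
$$
\|y_k-\nabla J_\sigma(\theta_k)\|\le Cb_k\varepsilon_k^\gamma+C\int_{\{\|\nabla_\theta J\|>b_k\}}\|\nabla_\theta J\|\,dp\ \longrightarrow\ 0 .
$$
The martingale $\sum\alpha_ke_k$ is bounded in $L^2$ by (11), so it converges almost surely. Lemma 2 proves (a).

*Step 3: proof of (b).* Choose a compact box $\Theta''\subset\Theta$ containing $\Theta'$ in its interior, and write $\zeta$ for the whole dither sequence. By the Hölder property in (S3), after decreasing $\gamma$,
$$
|J(\theta,\zeta)-J_0(\theta)|\le C\tau^{2\gamma}\qquad\text{for }\theta\in\Theta'',\ \|\zeta\|\le\tau\le\tfrac12 .
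$$
Apply Lemma 1 to this difference as a function of $\theta$, with family parameter $\zeta$ and $K=\tau^{-\gamma}$. For each such $\zeta$, we obtain $\|\nabla_\theta J(\theta,\zeta)-\nabla J_0(\theta)\|\le C\tau^\gamma$ outside a subset of $\Theta''$ of measure at most $N\tau^\gamma$.

Let $\theta_k'=\theta_k+\sigma_k\omega_k'$, which lies in $\Theta''$ for large $k$. The conditional density of $p_k$ is at most $C\sigma_k^{-n_\theta}\tau_k^{-Tn_u}$ and is supported where $\|\zeta\|\le\tau_k$. Combining the last estimate with (15) gives
$$
\mathbb E_k\min\big(1,\|G_k-\nabla J_0(\theta_k')\|\big)\le C\sigma_k^{-n_\theta}\big(\tau_k^{-Tn_u}\varepsilon_k^\gamma+\tau_k^\gamma\big).
$$
For the stated schedules, the right side is summable for every $\gamma>0$. Hence $G_k-\nabla J_0(\theta_k')\to0$ almost surely.

The gradients $\nabla J_0(\theta_k')$ are bounded because $J_0$ is Lipschitz on $\Theta''$, so $\Pi_k(G_k)=G_k$ for large $k$. They belong to $\partial^{\mathrm c}J_0(\theta_k')$, and $\theta_k'-\theta_k\to0$. Lemma 2, with $y_k=\Pi_k(G_k)$ and $e_k=0$, proves (b). ∎
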